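# The memory cost of one-pass additive-error subset selection for $\ell_p$ subspace approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many points a one-pass algorithm must keep so that their span contains a $k$-dimensional subspace within additive error $\delta$ of the optimum for $\ell_p$ subspace approximation. Deshpande and Pratap [1] select $\tilde O(k^{p+2}/\delta^{p+1})$ points, and the best known strong coresets have $\tilde O(k^{\max\{1,p/2\}}/\delta^2)$ points. We determine the answer up to logarithmic factors, for every fixed $p\in[1,\infty)$, every $k$ and every small $\delta$. It is $k/\delta$ for $p\le5$, and $\min\{k^{(p-3)/2}/\delta,\ k/\delta^{(p-2)/3}\}$ for $p>5$. Our algorithm runs in polynomial time, and the number of points it keeps does not depend on the length, dimension or condition number of the stream. Our lower bound allows unlimited computation and unlimited auxiliary memory.

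## 1 Introduction

Subset selection summarizes a data set by a few of its own points, so that the summary keeps the meaning and the sparsity of the data. In a stream, a discarded point cannot be selected later. An algorithm may therefore have to hold many points only because it does not yet know which of them will matter. We measure this cost for the following problem.

**$\ell_p$ subspace approximation:** For a finite sequence $\mathcal X$ of points in $\mathbb R^d$, an integer $k\ge1$ and a fixed $p\in[1,\infty)$, let
$$
\operatorname{err}_p(\mathcal X,V)=\sum_{x\in\mathcal X}d(x,V)^p,\qquad
\operatorname{opt}(\mathcal X)=\min_{\dim V\le k}\operatorname{err}_p(\mathcal X,V)^{1/p},\qquad
\|\mathcal X\|=\Big(\sum_{x\in\mathcal X}\|x\|^p\Big)^{1/p}.
$$
Here $V$ is a linear subspace and distances are Euclidean. A subset $S\subseteq\mathcal X$ is *$\delta$-good* if $\operatorname{span}(S)$ contains a subspace $V$ of dimension at most $k$ with
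$$
\operatorname{err}_p(\mathcal X,V)^{1/p}\le \operatorname{opt}(\mathcal X)+\delta\|\mathcal X\|.
$$
A one-pass algorithm *stores $s$ points* if it holds at most $s$ input points between arrivals, never recovers a discarded point, and outputs a subset of the points it holds at the end. The stream is fixed in advance and its order is arbitrary.

Deshpande and Pratap [1] introduced this one-pass problem for general $p$. They simulate adaptive sampling by Markov chains on a stored pool of $\tilde O(k^{p+2}/\delta^{2p+1})$ points, and select $\tilde O(k^{p+2}/\delta^{p+1})$ of them. (Their final theorem is stated for the error of $\operatorname{span}(S)$ itself, a guarantee that $\delta$-goodness implies.) Offline, $\tilde O(k^2/\delta)$ points suffice for every $p$ [2]. So does a single pass force $p$ into the exponent, and if so, for which $p$?

### 1.1 Our results

Define
$$
T=\min\{\sqrt k,\ \delta^{-1/3}\},\qquad M=\frac k\delta\cdot T^{\max\{p-5,\,0\}}. \tag{1}
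$$
We give a one-pass algorithm that stores $O(M\log^4(k/\delta))$ points and outputs a $\delta$-good subset (Theorem 8). We also show that every one-pass algorithm must store $\Omega(M)$ points (Theorem 10). Up to logarithmic factors, the bounds compare as follows.

| Range | Best general bound, via strong coresets [3] | This paper (tight) |
|---|---|---|
| $1\le p<2$ | $k/\delta^2$ | $k/\delta$ |
| $2<p\le5$ | $k^{p/2}/\delta^2$ | $k/\delta$ |
| $p>5,\ k\le\delta^{-2/3}$ | $k^{p/2}/\delta^2$ | $k^{(p-3)/2}/\delta$ |
| $p>5,\ k\ge\delta^{-2/3}$ | $k^{p/2}/\delta^2$ | $k/\delta^{(p-2)/3}$ |

In particular, for fixed $\delta$ the memory is nearly linear in $k$ for every $p$. On the other hand, at $k\approx\delta^{-2/3}$ one pass needs $\Omega(\delta^{-p/3})$ points, whereas $\tilde O(\delta^{-7/3})$ suffice offline [2].

The hard instance explains the threshold $5$. In dimension $k\approx q^2$, take about $q^p$ nearly orthogonal unit vectors and give each a private component of length $1/q$. The end of the stream can make any one of them important. Losing its private component then raises the error by a $q^{-2}$ fraction, while $\|\mathcal X\|\approx q\cdot\operatorname{opt}$. This corresponds to $\delta\approx q^{-3}$, so the $q^p$ candidates outnumber $k/\delta\approx q^5$ exactly when $p>5$.

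**Organization of the paper:** Section 2 reviews earlier work. Section 3 presents the algorithm and its sampling properties, and Section 4 proves its guarantee. Section 5 proves the lower bound, and Section 6 lists open questions. Constants hidden in $O,\Omega,\lesssim,\asymp$ depend only on $p$, and logarithms are natural.

## 2 Related work

### 2.1 Sampling-based subset selection

For $p=2$, squared-length sampling gives an additive guarantee [4]. Cohen, Musco and Musco [5] achieve relative error $\delta$ in one pass with $\tilde O(k/\delta)$ points, so our upper bound is not new at $p=2$. For general $p$, Deshpande and Varadarajan [6] use several passes of adaptive sampling. Mahabadi *et al.* [7] simulate these in one pass for $p\in\{1,2\}$, but return perturbed points.

Offline, Woodruff and Yasuda [8] show that $\tilde O(k/\delta)$ points give relative error $\delta$ when $1<p<2$. They also extend the $\Omega(k/\delta)$ lower bound of Deshpande and Vempala [9] beyond $p=2$.

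The pool in [1] is sampled from a mixture of the uniform distribution and the distribution proportional to $\|x\|^p$. Such a pool needs size $\Omega(k/\delta^p)$ when $k\ge2$. Indeed, let copies of $e_2,\dots,e_k$ equally share a $2\delta^p$ fraction of the stream, and let the other points equal $e_1$. A $\delta$-good subset must contain half of the rare vectors.

### 2.2 Coreset-based subset selection

A strong coreset is a weighted subset that preserves the error of every $k$-dimensional subspace within a factor $1\pm\delta$. Its support is $O(\delta)$-good. Woodruff and Yasuda [10, 11] construct online strong coresets, reaching size $k^{\max\{1,p/2\}}\delta^{-\max\{4/p,p\}}$ up to logarithms in the length and condition number of the stream. Lin, Mirrokni and Woodruff [3] improve the offline size to $\tilde O(k^{\max\{1,p/2\}}\delta^{-2})$. Merge-and-reduce carries this to streams with an overhead polylogarithmic in the length. Wang *et al.* [12] reduce such overheads for $p=2$ and for subspace embeddings.

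Strong coresets give much more than we ask for. However, they need $\tilde\Omega(k^{p/2})$ points when $p>2$ [13, 10], so they cannot give (1).

### 2.3 Comparison with earlier techniques

Our first stage samples a point according to its distance from the current span. This follows Meyerson [14] and Bhaskara *et al.* [15]. Our second stage uses the online ridge leverage scores of Cohen, Musco and Pachocki [16]. Chhaya *et al.* [17] apply online scores to tensor powers, and computing scores after a random projection appears in [10, 18]. Our analysis adds second-order optimality of the best subspace (Lemma 5), which lets these scores control the curvature of the objective at the optimum.

Hiding one point in a nearly orthogonal family is a standard lower-bound idea [13, 19]. Here the algorithm need not identify the hidden point or estimate any cost. We show that it must nevertheless keep that point.

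## 3 Two-stage sampling algorithm

Let $0<\delta\le1/4$ and $L=(M/k)\log(k/\delta)$. Until Theorem 8, we assume that we are given a number $R$ such that
$$
\operatorname{opt}(\mathcal X)\le1,\qquad \|\mathcal X\|\le R,\qquad 1\le R\le1/\delta. \tag{2}
$$

The first stage of the algorithm passes some points, called *live*, to the second stage, which samples them by scores. To define the scores, let $k'=2k+\lceil p\rceil$, and let $\Pi\in\mathbb R^{k'\times d}$ have independent $N(0,1/k')$ entries. For an integer $j$ with $0\le2j\le p-2$ and weights $0<\theta_x\le\|x\|$ on the live points, set
$$
\phi_x=\theta_x^{(p-2-2j)/2}\,(\Pi x)^{\otimes(j+1)},\qquad
\sigma_{\theta,j}(x)=\phi_x^\top\Big(\frac Ik+\sum_{\text{live }y\text{ up to and including }x}\phi_y\phi_y^\top\Big)^{-1}\phi_x .
$$

> **One-pass two-stage sampling algorithm**
>
> **Input:** a stream $\mathcal X$ and parameters $k,\delta,R$. **Output:** $S_1\cup S_2$.
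>
> Start with $S_1=S_2=\emptyset$. For each arriving point $x$:
>
> 1. Let $\eta_x=d(x,\operatorname{span}(S_1))$. If $\eta_x\le\delta\|x\|$, call $x$ *negligible* and discard it.
> 2. Otherwise, add $x$ to $S_1$ with probability $\min\{1,kL\eta_x^p\}$. If it is not added, call it *live*.
> 3. If $x$ is live, add it to $S_2$ with probability $\min\{1,\pi_x\}$, where
> $$\pi_x=L\big(k\eta_x^p+\sigma_0(x)+\sigma'(x)+k^{-J}\sigma_J(x)\big).$$
>
> The three scores are as follows. Each is replaced by $0$ outside its stated range.
>
> - $\sigma_0=\sigma_{\eta,0}$, used if $p>2$.
> - $\sigma'=\sigma_{\theta,0}$ with $\theta_x=\|x\|/R$, used if $p>4$.
> - $\sigma_J=\sigma_{\eta,J}$ with $J=\lfloor p/2\rfloor-1$, used if $p>5$ and $k<\delta^{-2/3}$.

The first stage (steps 1 and 2) depends on neither $\Pi$ nor $S_2$. We may therefore expose its coins first, then $\Pi$, and then the coins of step 3.

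Fix an optimal subspace $V^*$, and write each point as
$$
x=a_x+b_xw_x,\qquad a_x\in V^*,\quad b_x=d(x,V^*).
$$
Here $w_x\perp V^*$ is a unit vector, or $w_x=0$ if $b_x=0$. By (2), $\sum_xb_x^p\le1$. Call a non-negligible point *exceptional* if $\eta_x>2b_x$, and let $\mathcal F$ be the set of live exceptional points. Lemma 1 shows that $\mathcal F$ has little weight, so $\eta_x/2$ is an observable lower bound on $b_x$ for almost all live points.

**Lemma 1.** $\mathbb E|S_1|\lesssim kL$ and $\mathbb E\sum_{x\in\mathcal F}\eta_x^p\lesssim\delta$.

*Proof.* Suppose that $s\ge2k$ exceptional points enter $S_1$, and consider the Gram matrix of the corresponding vectors $x/\eta_x$. Each vector has distance at least $1$ from the span of the earlier ones, so the determinant is at least $1$. The trace is at most $s/\delta^2$. By the Eckart–Young theorem, the smallest $s-k$ eigenvalues sum to at most $\sum(b_x/\eta_x)^2\le s/4$. The AM–GM inequality gives
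$$
1\le\Big(\frac{s}{k\delta^2}\Big)^k\Big(\frac{s}{4(s-k)}\Big)^{s-k}\le\Big(\frac{s}{k\delta^2}\Big)^k2^{-(s-k)} .
$$
Hence $S_1$ always contains $O(k\log(1/\delta))$ exceptional points.

Whether $x$ is exceptional is determined before its coin is tossed. Therefore
$$
\mathbb E\sum_{x\text{ exceptional}}\min\{1,kL\eta_x^p\}\lesssim k\log(1/\delta).
$$
A live point has $kL\eta_x^p<1$, so $\mathbb E\sum_{\mathcal F}\eta_x^p\lesssim\log(1/\delta)/L\le\delta$. Finally, the points that are not exceptional contribute at most $kL\sum_x(2b_x)^p\le2^pkL$ to $\mathbb E|S_1|$. ∎

The next lemma bounds the scores from above in total and from below individually.

**Lemma 2.** Fix the outcome of the first stage, and let $\sigma=\sigma_{\theta,j}$. With expectations taken over $\Pi$:

(a) $\mathbb E\sum_{x\text{ live}}\sigma(x)\lesssim k^{j+1}\log(1/\delta)$.

(b) For every live $x$ with $b_x>0$ and every fixed $v\in V^*+\operatorname{span}(x)$,
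$$
\theta_x^{p-2-2j}b_x^{2j}\langle v,x\rangle^2\;\mathbb E\frac1{\sigma(x)}\lesssim
\frac{\|v\|^2}k+\sum_{y\text{ live}}\theta_y^{p-2-2j}b_y^{2j}\Big(\langle v,y\rangle^2+\frac{\|v\|^2b_y^2}k\Big).
$$

*Proof.* Let $A=\sum_{y\text{ live}}\phi_y\phi_y^\top$, a matrix of order $D=(k')^{j+1}\ge k$.

(a) Adding $\phi_x\phi_x^\top$ multiplies the determinant of the running matrix by $1/(1-\sigma(x))\ge e^{\sigma(x)}$. Thus
$$
\sum_x\sigma(x)\le\log\det(I+kA)\le D\log(1+\operatorname{tr}A).
$$
Since $\theta_x\le\|x\|$, we have $\mathbb E\operatorname{tr}A\lesssim R^p\le\delta^{-p}$. Now apply Jensen's inequality.

(b) Let $H=V^*+\operatorname{span}(x)$, and let $\Pi_H$ be the restriction of $\Pi$ to $H$. For $z\in H$, put $\tilde z=\Pi_H(\Pi_H^\top\Pi_H)^{-1}z$. Then $\langle\tilde z,\Pi y\rangle=\langle z,y\rangle$ for all $y\in H$.

By the standard inverse Wishart identity, $\|\tilde z\|^2$ is distributed as $k'\|z\|^2/\chi^2_\nu$, where $\nu=k'-\dim H+1\ge k+p$. As $2j+2\le p$,
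$$
\mathbb E\|\tilde z\|^{2j+2}=\|z\|^{2j+2}\prod_{i=1}^{j+1}\frac{k'}{\nu-2i}\lesssim\|z\|^{2j+2}. \tag{3}
$$
For any input point $y$, conditionally on $\Pi_H$, the difference $\langle\tilde z,\Pi y\rangle-\langle z,y\rangle$ is a centered Gaussian. Its variance is $\|\tilde z\|^2d(y,H)^2/k'\le\|\tilde z\|^2b_y^2/k$. Consequently,
$$
\big(\mathbb E\langle\tilde z,\Pi y\rangle^{2j+2}\big)^{1/(j+1)}\lesssim\langle z,y\rangle^2+\|z\|^2b_y^2/k. \tag{4}
$$
For $z=w_x$ the right side is $O(b_y^2)$, because $w_x\perp V^*$.

Take $t=\tilde w_x^{\otimes j}\otimes\tilde v$. By Cauchy–Schwarz,
$$
\theta_x^{p-2-2j}b_x^{2j}\langle v,x\rangle^2=\langle t,\phi_x\rangle^2\le\sigma(x)\Big(\frac{\|t\|^2}k+\sum_{y\text{ live}}\langle t,\phi_y\rangle^2\Big).
$$
Divide by $\sigma(x)$ and take expectations. Hölder's inequality bounds the first term using (3) and the other terms using (4). ∎

For step 3 we use the following consequence of Lieb's concavity theorem.

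**Proposition 3** (Tropp [20, Lemma 3.4]). Independent bounded random symmetric matrices $Y_i$ satisfy $\mathbb E\operatorname{tr}\exp(\sum_iY_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{Y_i})$.

For a live point $x$, let $\eta_xu_x$ be its component orthogonal to $\operatorname{span}(S_1)$ when it arrives, so that $\|u_x\|=1$. Let $Q$ be the orthogonal projection onto $\operatorname{span}(S_1\cup S_2)^\perp$ at the end of the stream. Then $Qx=\eta_xQu_x$, and $Qu_x=0$ for $x\in S_2$. Put
$$
\bar\pi_x=\min\{1,\pi_x\},\qquad\Gamma=\sum_{x\text{ live}}\bar\pi_xu_xu_x^\top .
$$

**Lemma 4.** Let $\gamma=1-1/e$. Over the coins of step 3, the operator norm of $Q\Gamma Q$ satisfies $\mathbb E\exp(\gamma\|Q\Gamma Q\|)\le1+\sum_x\pi_x$.

*Proof.* Let $\xi_x$ be the indicator of $x\in S_2$. Put $Y_x=(\gamma\bar\pi_x-\xi_x)u_xu_x^\top$ and $Y=\sum_xY_x$. Then
$$
\log\mathbb Ee^{Y_x}=\big(\gamma\bar\pi_x+\log(1-\gamma\bar\pi_x)\big)u_xu_x^\top\preceq0,
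$$
so $\mathbb E\operatorname{tr}(e^Y-I)\le0$ by Proposition 3. The matrix $Y$ has at most $|S_2|$ negative eigenvalues. Since $QYQ=\gamma Q\Gamma Q$, we also have $\max\{\lambda_{\max}(Y),0\}\ge\gamma\|Q\Gamma Q\|$. Hence
$$
\operatorname{tr}(e^Y-I)\ge\exp(\gamma\|Q\Gamma Q\|)-1-|S_2|.
$$
Taking expectations proves the lemma. ∎

## 4 Guarantee for $\ell_p$ subspace approximation

We show that $V'=(I-Q)V^*$, which lies in the span of the output, is nearly optimal. Lemma 6 reduces its excess error to a single sum, and Lemma 7 bounds that sum. Until Theorem 8, fix an outcome of the first stage with
$$
\sum_{x\in\mathcal F}\eta_x^p\lesssim\delta. \tag{5}
$$

The points that require work are the *critical* points
$$
\mathcal C=\{x\text{ live}:\ \sqrt{\delta R}\;b_x<\eta_x\le2b_x\}.
$$
We assign a weight $c_x$ to every input point.

- If $p>2$, let $c_x=\eta_x^{p-2}$ on $\mathcal F$ and $c_x=b_x^{p-2}$ elsewhere.
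- If $p\le2$, let $c_x=b_x^{p-2}$ on $\mathcal C$ and $c_x=0$ elsewhere.

With $K^+$ denoting the pseudoinverse, define
$$
K=\sum_{x\in\mathcal X}c_xa_xa_x^\top,\qquad
\ell_x=b_x^{p-2}a_x^\top K^+a_x\quad(x\in\mathcal C),\qquad
\Phi=\sum_{x\in\mathcal C}\frac{b_x^{p-2}\eta_x^2\,\ell_x}{\pi_x}.
$$
Note that $\sum_{\mathcal C}\ell_x\le\operatorname{rank}K\le k$, and that neither $K$ nor $\ell_x$ depends on $\Pi$.

Let $\mu$ be the largest eigenvalue of $B=\sum_xb_x^pw_xw_x^\top$. Since $B$ vanishes on $V^*$, any nonnegative weights $\beta_y$ satisfy
$$
\sum_xb_x^p\sum_y\beta_y\langle w_x,y\rangle^2=\sum_y\beta_y\,y^\top By\le\mu\sum_y\beta_yb_y^2. \tag{6}
$$
Thus a small $\mu$ says that the residuals are spread over many directions. The next lemma shows that a large $\mu$ helps in another way, by making $K$ large in every direction of $V^*$.

**Lemma 5.** If $p>2$, then $v^\top Kv\ge\mu/(p-1)$ for every unit vector $v\in V^*$.

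*Proof.* Assume $\mu>0$, and let $w\perp V^*$ be a unit top eigenvector of $B$. Obtain $V_\alpha$ from $V^*$ by rotating $v$ to $v\cos\alpha+w\sin\alpha$. With $s_x=\langle v,x\rangle$ and $t_x=\langle w,x\rangle$,
$$
d(x,V_\alpha)^2=b_x^2-2s_xt_x\alpha+(s_x^2-t_x^2)\alpha^2+o(\alpha^2).
$$
Points with $b_x=0$ contribute $o(\alpha^2)$ to $\operatorname{err}_p(\mathcal X,V_\alpha)$, because $p>2$. So the coefficient of $\alpha^2$ in this error is
$$
\frac p2\sum_{x:\,b_x>0}\Big(b_x^{p-2}(s_x^2-t_x^2)+(p-2)b_x^{p-4}s_x^2t_x^2\Big).
$$
It is nonnegative because $V^*$ is optimal. Using $t_x^2\le b_x^2$ and $b_x^{p-2}\le c_x$, we get
$$
\mu=\sum_xb_x^{p-2}t_x^2\le(p-1)\sum_xb_x^{p-2}s_x^2\le(p-1)\,v^\top Kv. \qquad ∎
$$

**Lemma 6.** $\operatorname{err}_p(\mathcal X,V')-\operatorname{err}_p(\mathcal X,V^*)\lesssim\delta R+\|Q\Gamma Q\|\,\Phi$.

*Proof.* Let $h_x=\|Qx\|$ and $g_x=\|x-(I-Q)a_x\|\ge d(x,V')$. By Pythagoras,
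$$
g_x^2=\|(I-Q)(x-a_x)\|^2+h_x^2=b_x^2+2\langle Qx,Qa_x\rangle-\|Qa_x\|^2 .
$$
In particular, $h_x^2\le g_x^2\le b_x^2+h_x^2$. Points with $b_x=h_x=0$ have $g_x=0$ and $Qa_x=0$, and we omit them. For $0\le s<1$, the ratio $(1-s^{p/2})/(1-s)$ lies between $1$ and $p/2$. We may therefore write
$$
g_x^p-b_x^p=\omega_x(g_x^2-b_x^2),\qquad\omega_x\asymp\max\{b_x,h_x\}^{p-2}.
$$
Outside $\mathcal C$ we use $2\langle Qx,Qa_x\rangle\le2h_x^2+\frac12\|Qa_x\|^2$. The excess error is then at most
$$
2\sum_{x\notin\mathcal C}\omega_xh_x^2+2\sum_{x\in\mathcal C}\omega_x\langle Qx,Qa_x\rangle-\frac12\Delta,
\qquad\text{where }\Delta=\sum_x\omega_x\|Qa_x\|^2. \tag{7}
$$

*The first sum is $O(\delta R)$.* Always $h_x\le\eta_x$, and there are four kinds of points outside $\mathcal C$.

- Points of $S_1$ have $h_x=0$.
- Negligible points have $\omega_xh_x^2\lesssim(b_x+\delta\|x\|)^{p-1}\delta\|x\|$. By Hölder's inequality they contribute $O((1+\delta R)^{p-1}\delta R)=O(\delta R)$.
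- Points of $\mathcal F$ have $\omega_xh_x^2\lesssim\eta_x^p$, and contribute $O(\delta)$ by (5).
- The remaining points have $h_x\le\sqrt{\delta R}\,b_x\le b_x$, so $\omega_xh_x^2\lesssim\delta R\,b_x^p$.

*The second sum.* We have $c_x\lesssim\omega_x$ outside $\mathcal F$. On $\mathcal F$ we have $\|Qa_x\|\le h_x+b_x\le2\eta_x$, so $c_x\|Qa_x\|^2\le4\eta_x^p$. Hence
$$
\|QK^{1/2}\|_F^2=\sum_xc_x\|Qa_x\|^2\lesssim\Delta+\delta .
$$
Let $Z=\sum_{\mathcal C}\omega_x\,Qx\,((K^+)^{1/2}a_x)^\top$. For critical $x$, the vector $a_x$ lies in the range of $K$. Therefore
$$
2\sum_{x\in\mathcal C}\omega_x\langle Qx,Qa_x\rangle=2\langle Z,QK^{1/2}\rangle_F\le\frac12\Delta+O(\delta+\|Z\|_F^2).
$$
The term $\Delta/2$ cancels in (7), so it remains to bound $\|Z\|_F$.

Points with $\pi_x\ge1$ are in $S_2$ and contribute nothing to $Z$. Over the other critical points, factor $Z=Z_1Z_2^\top$, where $Z_1$ has columns $\sqrt{\pi_x}\,Qu_x$ and $Z_2$ has columns $\omega_x\eta_x(K^+)^{1/2}a_x/\sqrt{\pi_x}$. Since $\omega_x\asymp b_x^{p-2}$ on $\mathcal C$,
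$$
\|Z\|_F^2\le\|Z_1\|^2\,\|Z_2\|_F^2\lesssim\|Q\Gamma Q\|\,\Phi. \qquad ∎
$$

**Lemma 7.** $\mathbb E_\Pi\,\Phi\lesssim RT^{\max\{p-5,0\}}/L=\delta R/\log(k/\delta)$.

*Proof.* Assume $\mathcal C\neq\emptyset$, so that $\mu>0$. For $x\in\mathcal C$ put
$$
U_x=b_x/\eta_x\in\big[\tfrac12,(\delta R)^{-1/2}\big].
$$
If $p\le2$, then $\Phi=\sum_{\mathcal C}U_x^{p-2}\ell_x/(kL)\le2/L$, and we are done. Let $p>2$. We prove one estimate for each kind of score and then combine them.

*Step 1: the scores $\sigma_j=\sigma_{\eta,j}$.* Let $e_x=b_x^pU_x^{2j+2-p}\,\mathbb E[1/\sigma_j(x)]$. We claim that
$$
\sum_{x\in\mathcal C}\ell_xe_x\lesssim1. \tag{8}
$$
Every live $y$ satisfies $\eta_y^{p-2-2j}b_y^{2j}\lesssim c_y$. Also $\sum_yc_yb_y^2\lesssim1$, by (2) and (5). So Lemma 2(b) gives
$$
e_x\,\frac{\langle v,x\rangle^2}{b_x^2}\lesssim\sum_yc_y\langle v,y\rangle^2+\frac{\|v\|^2}k. \tag{9}
$$
Put $\mu_x=\sum_yc_y\langle w_x,y\rangle^2$. Taking $v=w_x$ in (9) gives $e_x\lesssim\mu_x+1/k$. Since $\sum\ell_x\le k$, the points with $\mu_x\le1/k$ contribute $O(1)$ to (8).

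For the other points we may assume $a_x\ne0$, and we take $v=K^+a_x$. With $s=a_x^\top K^+a_x$, both $\langle v,x\rangle$ and $\sum_yc_y\langle v,y\rangle^2$ equal $s$. Lemma 5 gives $\|v\|^2\lesssim s/\mu$. Hence (9) yields
$$
\ell_xe_x\lesssim b_x^p\Big(1+\frac1{k\mu}\Big)\le b_x^p\Big(1+\frac{\mu_x}\mu\Big).
$$
By (6), the right side sums to $O(1)$. This proves (8).

*Step 2: the score $\sigma'$, for $p>4$.* We claim that
$$
\sum_{x\in\mathcal C}\ell_x\,b_x^p\,\mathbb E[1/\sigma'(x)]\lesssim R^{p-2}. \tag{10}
$$
Here $\theta_y=\|y\|/R$, so $\sum_y\theta_y^{p-2}b_y^2\le1$ by Hölder's inequality. Put $\mu'_x=\sum_y\theta_y^{p-2}\langle w_x,y\rangle^2$. Lemma 2(b) with $v=w_x$ gives
$$
b_x^p\,\mathbb E[1/\sigma'(x)]\lesssim R^{p-2}\Big(\frac{b_x}{\|x\|}\Big)^{p-2}\Big(\mu_x'+\frac1k\Big)\le R^{p-2}\Big(\frac{b_x^2}{\|x\|^2}\,\mu_x'+\frac1k\Big).
$$
Lemma 5 gives $\ell_x\lesssim b_x^{p-2}\|x\|^2/\mu$. So the left side of (10) is at most a constant times
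$$
R^{p-2}\sum_{x\in\mathcal C}\Big(\frac{b_x^p\mu_x'}\mu+\frac{\ell_x}k\Big)\le2R^{p-2},
$$
where we used (6) again.

*Step 3: choosing a score for each point.* The term of $x$ in $\Phi$ is $b_x^pU_x^{-2}\ell_x/\pi_x$. Moreover, $\pi_x/L$ is at least each of $\sigma_0(x)$, $\sigma'(x)$ and $k^{-J}\sigma_J(x)$. We choose among these according to $U_x$, which does not depend on $\Pi$. Then (8) and (10) give
$$
L\cdot\mathbb E\,\Phi\lesssim\max_{1/2\le U\le(\delta R)^{-1/2}}\ \min\big\{U^{p-4},\ R^{p-2}U^{-2},\ k^JU^{p-4-2J}\big\}, \tag{11}
$$
where a term is present only if its score is used.

If $p\le4$, the first term is $O(1)$, which suffices. If $p>4$, the first term increases with $U$. The other two decrease, since $2J>p-4$, and they meet the first at $U=R$ and $U=\sqrt k$ respectively. So the right side of (11) is at most $U_0^{p-4}$, where $U_0$ is the minimum of $R$, $(\delta R)^{-1/2}$ and, if $\sigma_J$ is used, $\sqrt k$.

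For $4<p\le5$ we get $U_0^{p-4}\le R$. For $p>5$, note that $\min\{R,(\delta R)^{-1/2}\}\le\delta^{-1/3}$, and that $\sigma_J$ is used whenever $\sqrt k<\delta^{-1/3}$. Thus $U_0\le T$, and
$$
U_0^{p-4}=U_0\cdot U_0^{p-5}\le RT^{p-5}. \qquad ∎
$$

We now combine the lemmas and remove assumption (2). Space and time are counted in the real-arithmetic model.

**Theorem 8.** For every $p\in[1,\infty)$, $k\ge1$ and $0<\delta\le1/4$, there is a one-pass algorithm that stores $O(M\log^4(k/\delta))$ points and outputs a $\delta$-good subset with probability at least $2/3$. Its total space and its time per point are $O(dM\log^4(k/\delta))$.

*Proof.* First assume (2). Apply Markov's inequality to Lemma 1, then to Lemmas 2(a) and 7, and finally to $|S_2|$ and Lemma 4. Allowing failure probability $1/20$ for each of the six bounds, we obtain with probability at least $2/3$:

- from the first stage, $|S_1|\lesssim kL$ and (5);
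- from $\Pi$, $\sum_x\pi_x\lesssim kL\log(1/\delta)$ and $\Phi\lesssim\delta R/\log(k/\delta)$;
- from step 3, $|S_2|\lesssim kL\log(1/\delta)$ and $\|Q\Gamma Q\|\lesssim\log(k/\delta)$.

In this event the algorithm stores at most $CM\log^2(k/\delta)$ points for some $C=C(p)$, and Lemma 6 gives
$$
\operatorname{err}_p(\mathcal X,V')\le\operatorname{opt}(\mathcal X)^p+O(\delta R). \tag{12}
$$

For a general nonzero stream, run one copy for each pair $(N,r)$ of integer powers of two with $\delta N\le r\le N$. This copy processes the points $x/r$ with $R=N/r$. It starts with the point that makes the norm of the current prefix exceed $\delta N$. It is deleted when that norm exceeds $N$, or when it would store more than $CM\log^2(k/\delta)$ points. Only $O(\log^2(1/\delta))$ copies exist at any time. We output the union of the sets held by the surviving copies.

Choose $N$ with $\|\mathcal X\|\le N<2\|\mathcal X\|$, and let $\mathcal X'$ be the suffix on which the copies with this $N$ run. Let $r$ be the least power of two that is at least $\max\{\operatorname{opt}(\mathcal X'),\delta N\}$. Then $\mathcal X'/r$ satisfies (2). So with probability at least $2/3$, the copy $(N,r)$ survives and satisfies (12) on $\mathcal X'/r$.

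By the choice of $r$, either $\operatorname{opt}(\mathcal X'/r)>1/2$ or $\delta R>1/2$. In both cases, taking $p$-th roots in (12) gives
$$
\operatorname{err}_p(\mathcal X'/r,V')^{1/p}\le\operatorname{opt}(\mathcal X'/r)+O(\delta R).
$$
The omitted prefix has norm at most $\delta N$, and $\operatorname{opt}(\mathcal X')\le\operatorname{opt}(\mathcal X)$. Therefore
$$
\operatorname{err}_p(\mathcal X,V')^{1/p}\le\operatorname{opt}(\mathcal X)+O(\delta\|\mathcal X\|).
$$
Dividing $\delta$ by a constant gives a $\delta$-good subset and changes $M$ by only a constant factor.

It remains to bound space and time. If $d\le M$, we simply keep a maximal linearly independent subset of the stream. Otherwise each copy holds its points, an orthonormal basis of $\operatorname{span}(S_1)$, the matrix $\Pi$, and at most three inverse matrices maintained by rank-one updates. These inverses have order $O(M)$, because $k^{J+1}\le k^{p/2}\le M$ whenever $\sigma_J$ is used. They therefore take $O(M^2)=O(dM)$ space and time per point. ∎

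## 5 Lower bound for one-pass subset selection

We first check that the example of Deshpande and Vempala [9] (see also [8]) applies to additive error.

**Lemma 9.** For all $k$ and all sufficiently small $\delta$, there is an input on which every $\delta$-good subset has $\Omega(k/\delta)$ points.

*Proof.* Let $n_0=\lceil\delta^{-2}\rceil$. Take the points $e_i+f_{ij}$ for $i\le k$ and $j\le n_0$, where all the $e_i$ and $f_{ij}$ are orthonormal. Then $\operatorname{opt}^p\le kn_0$ and $\|\mathcal X\|^p=2^{p/2}kn_0$. So the span of a $\delta$-good set $S$ has error at most $kn_0(1+O(\delta))$.

Suppose that $|S|\le k/\delta$, and that $S$ has $s_i$ points with first index $i$. An unselected point with that index has squared distance $1+1/(s_i+1)$ from $\operatorname{span}(S)$. Since $(1+t)^{p/2}\ge1+t/3$ on $[0,1]$, the error is at least
$$
\sum_i(n_0-s_i)\Big(1+\frac1{3(s_i+1)}\Big)\ge kn_0\Big(1+\frac k{3(|S|+k)}-2\delta\Big).
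$$
Hence $k/(|S|+k)=O(\delta)$. ∎

**Theorem 10.** For every $p\in[1,\infty)$ there is $\delta_0>0$ such that the following holds for all $k\ge1$ and $\delta\le\delta_0$, in sufficiently large dimension. A one-pass algorithm that outputs a $\delta$-good subset with probability at least $2/3$ on every stream must store $\Omega(M)$ points, whatever its running time and auxiliary memory.

*Proof.* By Lemma 9, we may assume that $p>5$ and that $T$ exceeds a large constant. Let $\varepsilon=\varepsilon(p)>0$ be sufficiently small. In Steps 1–3, hidden constants do not depend on $\varepsilon$.

*The stream.* Let $q$ be a prime with $p/\varepsilon\le q\le\sqrt{k/2}$, and let $\kappa\ge1$ be an integer. Both are chosen below. Set
$$
m=\lfloor k/(2q^2)\rfloor,\qquad G=\lfloor(\varepsilon q/p)^p\rfloor .
$$
Consider the normalized indicator vectors of the graphs of polynomials of degree less than $\lceil p\rceil$ over $\mathbb F_q$, as in [21]. These are at least $q^p$ unit vectors in $\mathbb R^{q^2}$, with pairwise inner products in $[0,p/q]$. Inside $H=\mathbb R^{k+m}$, take $2m$ orthogonal *blocks* of dimension $q^2$, and place $G$ of these vectors in each block.

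For each placed vector $a$, the first part of the stream contains a *group* of $\kappa$ points $a+f/q$. Every point has its own unit vector $f$, orthogonal to $H$ and to all the other vectors $f$.

Next, choose one group uniformly at random in each block. Call the chosen points *special*, and let $a_1,\dots,a_{2m}$ be the chosen vectors. The second part of the stream consists of $k-m$ *anchors* $\lambda u$, where $u$ runs over an orthonormal basis of $H\cap\{a_1,\dots,a_{2m}\}^\perp$ and
$$
\lambda^p=\kappa\,(k/m)^{p/2-1}\varepsilon^{-p/2}.
$$

Since $k/m\le4q^2$, we have $\|\mathcal X\|^p\le2m\kappa(\Lambda q)^p$ for some $\Lambda=\Lambda(p,\varepsilon)$. By Bertrand's postulate, choose the prime $q$ in $[q_0/2,q_0]$, where
$$
q_0=\min\Big\{\sqrt{k/2},\ \Big(\frac\varepsilon{\Lambda\delta}\Big)^{1/3}\Big\}.
$$
Then $q\asymp T$, and $q\ge p/\varepsilon$ because $T$ is large. Finally, set
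$$
\kappa=\Big\lfloor\frac\varepsilon{\Lambda\delta q^3}\Big\rfloor\ge1,\qquad\alpha=\frac1{q\sqrt\kappa}.
$$

Suppose that the algorithm stores at most $\varepsilon mG\kappa$ points. At the end of the first part it holds at most $\varepsilon m\kappa$ special points in expectation, out of $2m\kappa$. So with probability at least $1/2$ it holds at most an $\varepsilon$ fraction of them. Fix an outcome in which this happens and the algorithm also succeeds. Call the other special points *lost*.

Let $V$ witness that the output is $\delta$-good, and let $P$ be the orthogonal projection onto $V$. The private vector $f$ of every lost point is orthogonal to $V$. Write $\operatorname{cost}(\cdot)=\operatorname{err}_p(\mathcal X,\cdot)/(2m\kappa)$, and let $\operatorname{cost}^*$ be its minimum over subspaces of dimension at most $k$. We will construct such a subspace with cost below $\operatorname{cost}^*$.

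*Step 1: the cost of $V$.* The anchors and the vectors $a_{2i-1}+a_{2i}$ span a $k$-dimensional subspace. A special point has squared distance $1/2+q^{-2}$ from it. Every other point of the first part has squared distance at most $(p^2/2+1)/q^2\le(p/q)^2$. Hence $\operatorname{cost}^*\le2^{-p/2}+O(\varepsilon)$.

The normalized additive error is at most $\delta\Lambda q\le\varepsilon\alpha^2$. Therefore
$$
\operatorname{cost}(V)\le\operatorname{cost}^*+O(\varepsilon\alpha^2)\le2^{-p/2}+O(\varepsilon)\le1. \tag{13}
$$

*Step 2: most $a_i$ are far from both $V$ and $V^\perp$.* Put $s_i=d(a_i,V)^2$. By (13) and Hölder's inequality,
$$
\sum_ud(u,V)^2\le k^{1-2/p}\big(2m\kappa/\lambda^p\big)^{2/p}\le2\varepsilon m .
$$
The vectors $u$ and $a_i$ together are $k+m$ orthonormal vectors, so their squared distances to $V$ sum to at least $m$. Thus the average of the $s_i$ is at least $1/2-\varepsilon$.

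A special point of block $i$ has distance at least $\sqrt{s_i}-1/q$ from $V$. By (13), the average of $s_i^{p/2}$ is therefore at most $2^{-p/2}+O(\varepsilon)$. It follows that the function
$$
s\mapsto s^{p/2}-2^{-p/2}-p\,2^{-p/2}\big(s-\tfrac12\big)
$$
has average $O(\varepsilon)$ over the $s_i$. By strict convexity, this function is nonnegative on $[0,1]$ and bounded away from zero outside $[1/4,3/4]$. So all but an $O(\varepsilon)$ fraction of the blocks have $s_i\in[1/4,3/4]$. Call these blocks *balanced*.

*Step 3: rotating toward the lost points.* In each block $i$ that has a lost point, let $z_i$ be the normalized sum of the private vectors of its lost points. Then $Pz_i=0$. Let $\mathcal O$ rotate $a_i$ toward $z_i$ by the angle $\alpha$ in each of the orthogonal planes $\operatorname{span}(a_i,z_i)$, and fix their orthogonal complement. It fixes the anchors and all points of the blocks without a lost point.

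For a point $x$ of the first part in a rotated block $i$,
$$
P\mathcal O^{-1}x=Px+\psi_xPa_i,\qquad\psi_x=\langle x,z_i\rangle\sin\alpha-\langle x,a_i\rangle(1-\cos\alpha).
$$
Consequently,
$$
d(x,\mathcal OV)^2=\|x\|^2-\|P\mathcal O^{-1}x\|^2\le d(x,V)^2-2\psi_x\langle Px,a_i\rangle. \tag{14}
$$

If $x$ is lost, then $\langle x,z_i\rangle\ge\alpha$, so $\psi_x\ge\alpha\sin\alpha-(1-\cos\alpha)\ge\alpha^2/3$. Also $\langle Px,a_i\rangle=1-s_i\ge0$, so its distance does not increase. In a balanced block, its squared distance starts above $1/4$ and falls by at least $\alpha^2/6$. Lost points in balanced blocks form a $1-O(\varepsilon)$ fraction of the special points. They therefore lower the cost by $\Omega(\alpha^2)$.

For any other $x$ in the block, $\langle x,z_i\rangle=0$. Put $t_x=\langle x,a_i\rangle\ge0$ and $d_x=d(x,V)$. Then $|\psi_x|\le t_x\alpha^2/2$ and $|\langle Px,a_i\rangle|\le t_x+d_x$. By (14), the $p$-th power of its distance rises by at most
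$$
\tfrac p2\,\alpha^2\,t_x(t_x+d_x)^{p-1}.
$$
We have $t_x=1$ for the stored special points and $t_x\le p/q$ for the rest. Hence
$$
\frac1{2m\kappa}\sum_xt_x^p\le\varepsilon+G(p/q)^p\le2\varepsilon .
$$
By Hölder's inequality and (13), these points raise the cost by $O(\varepsilon^{1/p}\alpha^2)$. Altogether,
$$
\operatorname{cost}(\mathcal OV)\le\operatorname{cost}^*+O(\varepsilon^{1/p}\alpha^2)-\Omega(\alpha^2)<\operatorname{cost}^*
$$
for small enough $\varepsilon$, which is a contradiction.

The algorithm therefore stores more than
$$
\varepsilon mG\kappa\gtrsim\frac k{q^2}\cdot q^p\cdot\frac1{\delta q^3}=\frac k\delta\,q^{p-5}\asymp M
$$
points. ∎

## 6 Conclusion and open questions

One-pass additive-error subset selection needs $\tilde\Theta(k/\delta)$ stored points for $p\le5$. For larger $p$ it needs a further factor of $\min\{\sqrt k,\delta^{-1/3}\}^{p-5}$.

Several questions remain. Our two bounds differ by a factor of $\log^4(k/\delta)$. The lower bound counts stored points, and a matching bound in bits would be of interest. Finally, our algorithm returns a subset whose span contains a good subspace, but it does not identify that subspace. We do not know the optimal memory for doing both in the same pass.
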